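# The Price of Re-Planning in Risk-Averse Learning-Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelopoulos, Dürr and Melidi select, among all $r$-robust online algorithms, the one with the best conditional value-at-risk $\mathrm{CVaR}_\alpha$ under a distributional prediction. We ask what is lost if the user repeats this selection as the input unfolds and the prediction is updated. We determine the worst-case loss in $\alpha$-consistency exactly, for calibrated oracles that may issue any number of updates. For ski rental it is a factor of $r/(r-\alpha(r-1))$. For one-max search we give a closed form in $r$, $\alpha$ and the price bound. Updates cannot worsen the worst case in the first problem, but they can in the second. Over all cost-minimization problems the factor is exactly $\min\{r,1/(1-\alpha)\}$. In both applications, re-optimizing with a correct prediction can be worse than having no prediction.

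## 1 Introduction

Learning-augmented algorithms use predictions about the input while retaining a worst-case guarantee, called *robustness*. A robustness requirement $r$ usually leaves many algorithms to choose from. Angelopoulos, Dürr and Melidi [1] proposed to make this choice by decision-theoretic criteria. In their risk-based approach, the prediction is a distribution and the user has a risk aversion $\alpha$. The chosen algorithm optimizes the *$\alpha$-consistency*, which compares its conditional value-at-risk (CVaR) with the expected offline optimum.

This choice is made once, before the input starts. An online algorithm, however, keeps learning. Each request rules out some scenarios, and the oracle may be consulted again, a setting that [1] leaves for future work. The obvious way to use the new information is to apply the same rule to the updated prediction. Robustness survives this, since the user always chooses among $r$-robust continuations. Optimality does not, since CVaR is not time-consistent [2, 5]: the worst outcomes seen from today need not be the worst outcomes seen from the start.

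This leads to our question: *How much $\alpha$-consistency does a user lose by always acting on the currently best $r$-robust algorithm?* We call the worst-case factor the *price of re-planning*. We assume that all predictions are correct as conditional distributions, so the loss is due to the decision rule alone.

**Two problems: ski rental and one-max search.** In ski rental, the user decides when to stop renting and buy. In one-max search, the user decides when to sell an asset whose price lies in $[1,M]$. In both problems, robustness confines the decision to an interval, inside which the user can change their mind at every step. The third problem in [1], contract scheduling, is treated there through doubling schedules. These are fixed from the outset by one parameter and leave nothing to re-plan.

### 1.1 Contributions

**Ski rental.** For $r>2$, the price of re-planning is exactly
$$\frac{r}{r-\alpha(r-1)},$$
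the harmonic mean of $1$ and $r$ with weights $1-\alpha$ and $\alpha$ (Theorem 2). The lower bound uses a single unimodal prediction. The main work is to show that no sequence of updates does more damage. A user who anticipates their own re-planning fares worse: for that user the factor is $r$, for every $\alpha>0$ (Proposition 4).

**One-max search.** The price is the larger of two explicit terms (Theorem 5). One comes from selling too late, and is the exact price when the oracle is consulted once. The other comes from selling too early, which requires an update. It dominates when $r$ is close to $M$.

**General problems.** Two simple arguments bound the price of any cost-minimization problem by $r$ and by $1/(1-\alpha)$. Theorem 2 suggests that they might always combine into something smaller. We show that they do not (Theorem 7).

Section 2 gives the model, and Sections 3–5 present these results in order. Section 6 evaluates them at the parameters used in [1]. Proofs omitted from the main text are in the appendix.

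**Other related work.** The distinction between committed, naive and sophisticated planners goes back to Strotz [18]. Our re-planner is the naive one. Worst-case ratios for such planners were studied under present bias by Kleinberg and Oren [14] and by Kleinberg, Oren and Raghavan [15], and we adopt their viewpoint.

For CVaR, the closest work we know is by Rudloff, Street and Valladão [17], who compute the gap between planned and implemented policies in a portfolio problem. Iancu, Petrik and Subramanian [12] bound the discrepancy between static and nested risk measures, and Gagne and Dayan [10] compare sequential variants of CVaR on examples. Endless postponement by naive agents, and the stopping behavior of sophisticated ones, have been studied under probability distortion [9, 11]. None of these works imposes a competitive-ratio constraint.

In online algorithms, distributional predictions appear in [7, 8, 13], and the tail risk of an algorithm's own randomization in [3, 6]. We are not aware of earlier bounds on the effect of re-optimizing a risk measure among robust algorithms.

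## 2 A Model of Re-Planning

Throughout, $\alpha\in(0,1)$ and $\beta=1-\alpha$. We state the definitions for costs and indicate the changes for profits.

### 2.1 Risk and Dynamic Predictions

Following [16], for a random cost $X$,
$$\beta\,\mathrm{CVaR}(X)=\min_t\big\{\beta t+\mathbb E(X-t)^+\big\}.\tag{1}$$
For a random profit $X$,
$$\beta\,\mathrm{CVaR}(X)=\max_t\big\{\mathbb E\min\{X,t\}-\alpha t\big\}.\tag{2}$$
In both cases, $\mathrm{CVaR}(X)$ is the mean of the worst $\beta$-fraction of outcomes. Our random variables take finitely many values, and one of these values is an optimal $t$. A number $t$ is optimal in (1) if and only if $\Pr[X>t]\le\beta\le\Pr[X\ge t]$.

An *instance* has finitely many stages and a distribution over finitely many scenarios. A scenario specifies the input and the messages of the oracle. The prediction at a stage is the conditional distribution given everything seen so far. The oracle is *static* if it sends no messages. In that case the initial prediction is updated only by observing the input.

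A *plan* is a deterministic online algorithm that is $r$-robust, that is, $r$-competitive for all inputs and all messages. We identify a plan with its total cost $X$, a random variable. A *node* $v$ is a history of observations and actions, of positive probability, that some plan reaches. A subscript $v$ denotes conditioning on it.

Let $V_v$ be the smallest $\mathrm{CVaR}_v(X)$ over plans that reach $v$, and let $V$ be the smallest unconditional $\mathrm{CVaR}(X)$. Robustness is a condition on each execution separately. Hence switching, at a node, to another plan that reaches it yields a plan again.

### 2.2 The Price of Re-Planning

At each node $v$, the *re-planner* takes the next action of a plan that attains $V_v$. We write $N$ for its total cost. Since CVaR commutes with adding constants, it does not matter whether the re-planner counts costs already paid. Our upper bounds allow arbitrary tie-breaking, and our lower bounds do not rely on it.

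The *price of re-planning* of a problem is the supremum of $\mathrm{CVaR}(N)/V$ over its instances. For profits, $V_v$ and $V$ are maxima and the ratio is $V/\mathrm{CVaR}(N)$. The expected offline optimum does not depend on the algorithm. This ratio is therefore the $\alpha$-consistency of the re-planner divided by the best $\alpha$-consistency attainable with the same oracle and the same robustness.

We start from a direct consequence of the standard fact that (1) is concave in the distribution of $X$.

**Lemma 1.** *In a cost-minimization problem, $\mathbb E_vN\le V_v$ at every node $v$, and $\mathbb EN\le V$.*

*Proof.* We use backward induction. The claim is trivial at the end of the input. Let $X$ be the plan chosen at $v$, let $t$ be optimal for it in (1), and let $u$ range over the next nodes. Then
$$V_v=\sum_u\Pr\nolimits_v[u]\Big(t+\tfrac1\beta\mathbb E_u(X-t)^+\Big)\ge\sum_u\Pr\nolimits_v[u]\,V_u\ge\mathbb E_vN.$$
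The same step applies before the first observation. ∎

## 3 Ski Rental

We scale the buying cost to $1$. If the season has length $x$, buying at time $T$ costs $x$ when $x\le T$, and $T+1$ otherwise. This is $r$-robust if and only if $T\in[a,d]$, where $a=1/(r-1)$ and $d=r-1$ [1].

The stages are times $a=s_0<\dots<s_n=d$, which include all possible values of $x$ in $[a,d]$. At time $s_i$ the user learns whether $x>s_i$, receives a message, and may buy. A plan is thus a stopping time with values in $\{s_0,\dots,s_n\}$.

*Objective:* Given $r$ and $\alpha$, find the price of re-planning over all such stages, predictions and oracles.

### 3.1 The Exact Price

**Theorem 2 (Appendix A).** *For $r>2$, the price of re-planning in ski rental is*
$$P=\frac{r}{r-\alpha(r-1)}=\frac{a+1}{a+\beta}.$$
*The lower bound holds already for static oracles with unimodal predictions.*

To see where the value comes from, suppose that the season survives past time $a$ with probability $\beta$. If it does, it is long with probability just above $\beta$, and otherwise ends almost at once. At time $a$, the long season fills the re-planner's entire tail, so it buys and pays $a+1$. Seen from the start, all surviving scenarios are in the tail, and waiting briefly costs only about $a+\beta$ on average.

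With updates, the opposite error also occurs: the re-planner may go on renting where the optimal plan buys. Lemma 1 controls the mean of the resulting cost, but the upper bound needs control of its tail.

**Lemma 3 (Appendix A).** *Let $v$ be a node at time $s$ at which the season is not over and the skis have not yet been bought. Then $0\le\mathbb E_vN-s\le1$, and for all $z\ge0$,*
$$\mathbb E_v(N-s-z)^+\le e^{-z}\,(\mathbb E_vN-s).$$

The proof of Theorem 2 compares the re-planner with the optimal plan at the first moment when either of them buys. Lemma 3 handles the nodes where the plan buys first. When the optimal $t$ in (1) is large, this comparison alone fails. We then add a multiple of the inequality $\mathbb E\max\{N,a\}\le a+1$, which charges late purchases to seasons that end early.

### 3.2 Anticipating Future Decisions

A *sophisticated* user knows that they will re-optimize, and reasons by backward induction. At each node, they take the action of smallest conditional CVaR, given what they will actually do later.

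**Proposition 4 (Appendix A).** *For $r>2$ and every $\alpha\in(0,1)$, the worst-case ratio between the CVaR of the sophisticated user and $V$ is $r$, even for static oracles.*

The cause is the deadline $d$ imposed by robustness. A purchase that is sufficiently likely tomorrow is better made today, and this reasoning propagates all the way back to time $a$.

## 4 One-Max Search

Prices lie in $[1,M]$, and a threshold is $r$-robust if and only if it lies in $[M/r,r]$. We assume $\sqrt M<r<M$. As in the risk-based analysis of [1], the price rises continuously from $1$ to its maximum $x$ and then drops to $1$. Among inputs with maximum $x$, this one is the worst for every threshold.

The stages are prices $M/r=p_0<\dots<p_n=r$. When the price reaches $p_i$, the user receives a message and may sell. A user who has not sold when the price drops earns $1$.

*Objective:* Given $M$, $r$ and $\alpha$, find the price of re-planning, with and without updates.

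Define
$$\ell=\frac{M/r-1}{r-1},\qquad\gamma=\alpha^{1/\beta},\qquad\lambda=\max\{\ell,\gamma\},$$
$$P_{\rm early}=\beta+\frac{\alpha r^2}{M},\qquad P_{\rm late}=1+(r-1)\,\frac\alpha\beta\,(\lambda^\alpha-\lambda).$$
If $\ell\le\gamma$, the last expression simplifies to $P_{\rm late}=1+(r-1)\alpha^{1/(1-\alpha)}$.

**Theorem 5 (Appendix B).** *The price of re-planning in one-max search is $\max\{P_{\rm early},P_{\rm late}\}$. For static oracles it is $P_{\rm late}$.*

The term $P_{\rm late}$ arises when each small postponement is barely worthwhile. The risks accumulate until missing the sale fills the whole initial tail. The term $P_{\rm early}$ arises when a discouraging message triggers a sale at the lowest permitted price. As $r$ approaches $M$, it approaches $1+\alpha(r-1)$, which exceeds $P_{\rm late}$ because $\gamma<\alpha$. So updates can strictly increase the price, in contrast with ski rental.

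For the analysis, we normalize prices and profits by $p\mapsto(p-1)/(r-1)$. The permitted selling prices then lie in $[\ell,1]$, and a missed sale earns $0$. The key step limits the accumulated risk under any oracle.

**Lemma 6 (Appendix B).** *Let $v$ be a node at normalized price $p$ at which the asset is unsold. For all $z\ge0$, the normalized profit of the re-planner satisfies*
$$\mathbb E_v\min\{N,z\}\ge f_z(p),\qquad\text{where } f_z(p)=\min\{p,\;zp^\beta\}.$$

Taking $z$ small shows that, from price $p$, the re-planner sells before the drop with probability at least $p^{1-\alpha}$.

## 5 General Online Problems

The value in Theorem 2 is strictly below both $r$ and $1/\beta$. The next result shows that this gain comes from the structure of ski rental and does not follow from robustness alone.

**Theorem 7 (Appendix C).** *Let $r>1$. The supremum of the price of re-planning over all online cost-minimization problems with positive costs is $\min\{r,1/(1-\alpha)\}$. The lower bound holds for stopping problems in which every algorithm is $r$-robust.*

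To approach $1/\beta$, the inequalities in the proof of Lemma 1 must be almost tight. We achieve this by making the same $t$ optimal in (1) at all successors of a node. This $t$ must eventually move between almost zero and the scale of the worst costs, although on any one input all plans have costs within a factor $r$ of each other. The construction therefore adds very unlikely outcomes on a geometric ladder of scales, along which $t$ moves one rung at a time.

## 6 Numerical Evaluation

The table evaluates our formulas at the parameters of the main experiments in [1]. The entries are worst-case values over all instances with these parameters.

| | $\alpha=0.1$ | $\alpha=0.5$ | $\alpha=0.9$ |
|---|---|---|---|
| Ski rental, $r=5$ | 1.09 | 1.67 | 3.57 |
| All cost problems, $r=5$ | 1.11 | 2 | 5 |
| One-max search, $M=1000$, $r=100$ | 8.65 | 25.75 | 35.52 |

**Discussion.** The classical algorithms without predictions are $2$-competitive and $\sqrt M$-competitive, respectively. Their CVaR is therefore within these factors of $V$ on every instance. At $\alpha=0.9$, the price of re-planning exceeds $2$ for ski rental and $\sqrt{1000}\approx31.6$ for one-max search. There are thus instances on which the re-planner does worse, by its own measure, than a user who ignores the prediction. For ski rental, such instances exist whenever $\alpha>r/(2r-2)$.

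## 7 Conclusion

We determined the loss caused by repeating the risk-based selection of [1] during the execution. A user who can commit avoids this loss by a known device [4]: fix the initially optimal $t$ in (1), and from then on minimize the conditional expectation of $(X-t)^+$. Our results give the exact worst-case value of keeping this one number.

We considered deterministic plans and calibrated oracles. It remains open to find the price for randomized plans that are robust only in expectation, and for oracles whose updates have bounded error.

# Appendix

## A Details from Section 3

**Proof of Lemma 3.** At $v$ we have $N\ge s$. Buying at once is allowed, so Lemma 1 gives $\mathbb E_vN\le V_v\le s+1$.

Let $G(w)=\mathbb E_v(N-w)^+$. Fix $w\ge s$, and let $s_i$ be the last stage with $s_i\le w$. The event $\{N>w\}$ has two parts.

- In the first part, the skis were bought by time $s_i$. Here $N-w\le1$.
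- The second part consists of the nodes $u$ at time $s_i$ where the season continues and the re-planner waits. On all of such a node, $N\ge s_{i+1}>w$. Moreover, $\mathbb E_uN-w\le s_i+1-w\le1$.

Hence $G(w)\le\Pr_v[N>w]$. The function $G$ is piecewise linear with right derivative $-\Pr_v[N>w]$, so $e^wG(w)$ is non-increasing for $w\ge s$. Finally, $G(s)=\mathbb E_vN-s$. ∎

**Proof of Theorem 2, lower bound.** Use the stages $a+ih$, where $h=(d-a)/n$, and fix $0<\varepsilon<\alpha$. Let $x=a$ with probability $\alpha$, and $x=a+h$ with probability $\beta(\alpha-\varepsilon)$. Spread the remaining mass $\beta(\beta+\varepsilon)$ uniformly over $a+2h,\dots,a+Jh$. For large $J$, these probabilities are non-increasing and $\Pr[x>a+1\mid x>a]\ge\beta$.

Every plan that waits at time $a$ pays more than $a+1$ when $x>a+1$. So the re-planner buys at time $a$, and $\mathrm{CVaR}(N)=a+1$. Buying at time $a+h$ has CVaR at most $a+h+\beta+\varepsilon$, by (1) with $t=a+h$. Let $h,\varepsilon\to0$. ∎

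**Proof of Theorem 2, upper bound.** Put $L=\ln(1/\beta)$ and $m=1-P\beta$. From $P(a+\beta)=a+1$ we obtain
$$(P-1)(a+1)=P\alpha,\qquad m=(P-1)a\ge0,\qquad m(a+1)=\alpha(a+m).\tag{3}$$
If $a^2\le\beta$, we also have
$$L\le P\alpha,\qquad m\le\alpha\le L,\qquad m-\alpha\beta\le\alpha(L-m).\tag{4}$$
To verify (4), let $y=\sqrt\beta$. Since $(a+1)/(a+\beta)$ decreases in $a$, we have $P\ge1/y$, and thus $m\le1-y\le\alpha\le L$. Next, $L=-2\ln y\le1/y-y=\alpha/y\le P\alpha$. Finally, $L\ge2(1-y)$ gives
$$(1+\alpha)m\le(1-y)(2-y^2)\le(1-y)(2-y^2+y^3)=(1-y^2)(y^2+2-2y)\le\alpha(\beta+L),$$
which is the last inequality of (4).

Let $X$ be an optimal plan, and let $t$ be optimal for it in (1). Buying at time $a$ is a plan, so $t\le V\le a+1$. Run $X$ and the re-planner together until the season ends or one of them buys. This partitions the scenarios into parts $v$ of three types.

- **Type E:** the season ends first. Then $N=X=x$.
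- **Type R:** the re-planner buys at a time $\tau\ge a$, and the plan has not bought earlier.
- **Type O:** the optimal plan buys at a time $T\ge a$, and the re-planner waits. Then $X=T+1\ge t$.

On a part of type R, we have $X\ge\tau$ and $\mathrm{CVaR}_v(X)\ge V_v=\tau+1$. For every real $w$, it follows that
$$\beta w+\mathbb E_v(X-w)^+\ge\beta(\tau+1)+\alpha(\tau-w)^+.\tag{5}$$
Indeed, for $w\ge\tau$ this is (1), and for $w<\tau$ the left side is linear in $w$ with slope $-\alpha$. Taking $w=\tau$ gives $\mathbb E_vX\ge\tau+\beta$.

**Case 1: $a^2\ge\beta$, or $Pt\le a+L+\alpha$.** We show that on every part,
$$\mathbb E_v(N-Pt)^+\le P\,\mathbb E_v(X-t)^+.\tag{6}$$
Averaging (6), and evaluating (1) for $N$ at $Pt$, then gives $\mathrm{CVaR}(N)\le PV$.

For type E, (6) holds because $P\ge1$. For type R, $\tau\ge a$ implies $P(\tau+\beta)\ge\tau+1$. By Jensen's inequality,
$$P\,\mathbb E_v(X-t)^+\ge\big(P(\tau+\beta)-Pt\big)^+\ge(\tau+1-Pt)^+.$$

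For type O, suppose first that $a^2\ge\beta$. Then $Pa\ge1$, so $N\le d+1=(a+1)/a\le P(T+1)$, and (6) follows. Otherwise (4) holds and $T+L+\alpha-Pt\ge0$. Lemma 3 gives $\mathbb E_v(N-T-L-\alpha)^+\le\beta$. Hence
$$\mathbb E_v(N-Pt)^+\le\beta+T+L+\alpha-Pt\le T+1+P\alpha-Pt\le P(T+1-t),$$
where the last step uses (3) and $T\ge a$.

**Case 2: $a^2<\beta$ and $Pt>a+L+\alpha$.** By (3) and (4), $Pt>a+m=Pa$, so $t>a$. Let $\kappa=\min\{m,\alpha\beta\}$. By (4),
$$0\le m-\kappa\le\alpha(L-m),\qquad m-\kappa\le P\alpha.\tag{7}$$
For $w\ge a$, define
$$F(w)=\beta(a+L)+(w-a-L)^++\kappa(a+1-w).$$
Let $\bar N=\max\{N,a\}$. Lemma 3, applied at time $a$, gives $\mathbb E\bar N\le a+1$. Evaluating (1) at $a+L$, we get $\beta\,\mathrm{CVaR}(N)\le\mathbb EF(\bar N)$. It therefore suffices to show that on every part,
$$\mathbb E_vF(\bar N)\le P\big(\beta t+\mathbb E_v(X-t)^+\big).\tag{8}$$

We first bound $F$. For $a\le w\le a+L$,
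$$F(w)\le\beta(a+L)+\kappa\le\beta(a+L+\alpha)\le P\beta t.$$
For $w\ge a+L$, the identities (3) and the bounds (7) give
$$F(w)=P\beta w+(m-\kappa)(w-a-1)-\alpha(L-m)\le P\beta w+(m-\kappa)(w-a-2).$$
Since $t\le a+1$, we conclude that for all $w\ge a$,
$$F(w)\le P\max\big\{\beta t,\ \beta w+\alpha(w-1-t)^+\big\}.\tag{9}$$

For type E, take $w=\max\{x,a\}$. As $t>a$, we have
$$\beta t+(x-t)^+=\beta t+(w-t)^+=\max\{\beta t,\ \beta w+\alpha(w-t)^+\},$$
so (9) implies (8). For type R, (8) follows from (9) with $w=\tau+1$ and (5) with $w=t$.

For type O, let $\mu=\mathbb E_vN-T\in[0,1]$. By Lemma 3,
$$\mathbb E_v(N-a-L)^+\le\mathbb E_v(N-T-L)^++T-a\le\beta\mu+T-a.$$
Using $\kappa\le\beta$ and $T\ge a$, we obtain
$$\mathbb E_vF(N)\le\beta(a+L)+\beta\mu+T-a+\kappa(1-\mu)\le\beta(a+1+L)+T-a.$$
By (3) and (4), $a+1+L\le P(a+1)$. Hence
$$\mathbb E_vF(N)\le P\big(\beta(a+1)+T-a\big)=P\big(T+1-\alpha(a+1)\big)\le P(T+1-\alpha t),$$
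which is the right side of (8). ∎

**Proof of Proposition 4.** Every $r$-robust algorithm costs at most $r$ times as much as any plan, in every scenario. This gives the upper bound.

For the lower bound, use the stages $s_i=a+ih$, where $h=(d-a)/n$. Let $x=s_i$ with probability $\alpha\beta^{i-1}$ for $1\le i\le n$, and let $x=d+h$ with the remaining probability $\beta^n$.

The user must buy at $s_n$ if the season continues. Suppose that they buy at $s_{i+1}$ if it continues. Waiting at $s_i$ then costs $s_{i+1}+1$ with conditional probability $\beta$, so its CVaR exceeds $s_i+1$. By backward induction, the user buys at time $a$ and pays $a+1$ surely.

By (1) with $t=a$, buying at time $d$ has CVaR at most $a+(h/\alpha+\beta^n)/\beta$. As $n\to\infty$, the ratio tends to $(a+1)/a=r$. ∎

## B Details from Section 4

In this section all prices and profits, including $V$ and $N$, are normalized. The ratio to be bounded is
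$$\frac{1+(r-1)V}{1+(r-1)\,\mathrm{CVaR}(N)}.$$

We use the following partition twice. Run a plan $X$ and the re-planner together until the price drops or one of them sells. Fix $t\ge0$, and write $\bar q=\min\{q,t\}$. There are three types of parts $u$.

- **Type E:** the price drops first. Then $X=N=0$.
- **Type O:** the plan sells at a price $q$, and the re-planner has not sold earlier. Then $\min\{X,t\}=\bar q$.
- **Type R:** the re-planner sells at a price $q$, and the plan waits.

On a part of type R, $\mathrm{CVaR}_u(X)\le V_u=q$. By (2), $\mathbb E_u\min\{X,t\}$ is at most $\alpha t+\beta q$, and it is also at most $t$. Hence
$$\mathbb E_u\min\{X,t\}\le\alpha t+\beta\bar q.\tag{10}$$
Since $\bar q\le t$, inequality (10) holds for type O as well.

**Proof of Lemma 6.** We use backward induction. If the re-planner sells at $v$, then $\min\{N,z\}=\min\{p,z\}\ge f_z(p)$, because $p\le1$.

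Otherwise, some plan $X$ waits at $v$ and has $\mathrm{CVaR}_v(X)\ge p$. By (2), there is a $t$ with
$$\mathbb E_v\min\{X,t\}\ge\alpha t+\beta p.\tag{11}$$
The left side is at most $t$, so $t\ge p>0$.

The function $q\mapsto f_z(q)/(\alpha t+\beta q)$ is non-decreasing on $(0,t]$. Indeed, $q/(\alpha t+\beta q)$ is increasing, and the logarithmic derivative of $q^\beta/(\alpha t+\beta q)$ is $\beta/q-\beta/(\alpha t+\beta q)\ge0$. Let $\theta=f_z(p)/(\alpha t+\beta p)$.

Apply the partition starting from $v$. A part $u$ of type O or R is a later node, with $\bar q\in[p,t]$. The induction hypothesis and (10) give
$$\mathbb E_u\min\{N,z\}\ge f_z(q)\ge f_z(\bar q)\ge\theta(\alpha t+\beta\bar q)\ge\theta\,\mathbb E_u\min\{X,t\}.$$
For type E, both ends of this chain are zero. Averaging and using (11) completes the proof. ∎

**Proof of Theorem 5, upper bounds.** Let $P=\max\{P_{\rm early},P_{\rm late}\}$ and $g=(P-1)/(r-1)$. We must show that
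$$V\le g+P\cdot\mathrm{CVaR}(N).\tag{12}$$
The function $y^\alpha-y$ is decreasing on $[\gamma,1]$, and its value at $\gamma$ is $\beta\gamma/\alpha$. Thus $P\ge P_{\rm late}$ gives
$$\beta g/\alpha\ge y^\alpha-y\quad\text{for all }y\in[\lambda,1],\tag{13}$$
and $g\ge\gamma$ if $\lambda=\gamma$. Since $1+(r-1)\ell=M/r$, the condition $P\ge P_{\rm early}$ is equivalent to
$$g+(P-\beta)\ell\ge\alpha.\tag{14}$$

Let $X$ be an optimal plan, and let $t\in\{0\}\cup[\ell,1]$ be optimal for it in (2). Then $V\le t$, so (12) holds if $t\le g$. We may therefore assume $t>g$, which implies $t\in[\lambda,1]$. Define
$$w_1(y)=\frac{\beta g}\alpha+y,\qquad w_2=\frac{\beta g+(P-\beta)\ell}\alpha,\qquad w=\min\{w_1(t),w_2\}.$$
We claim that
$$w(t^\beta-\alpha)\ge\beta(t-g).\tag{15}$$
For $y\in[\lambda,1]$, inequality (13) gives
$$w_1(y)(y^\beta-\alpha)-\beta(y-g)=y^\beta\big(y+\beta g/\alpha-y^\alpha\big)\ge0.\tag{16}$$
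This proves (15) when $w=w_1(t)$. For $w=w_2$, the function $D(y)=w_2(y^\beta-\alpha)-\beta(y-g)$ is concave, so it suffices to check the endpoints of $[\lambda,1]$.

- We have $D(1)=\frac\beta\alpha\big(g+(P-\beta)\ell-\alpha\big)\ge0$ by (14).
- If $\lambda=\gamma$, then $D(\lambda)=\beta(g-\gamma)\ge0$.
- If $\lambda=\ell$, then $\ell^\beta\ge\alpha$, and $w_2\ge w_1(\ell)$ because $P\ge1$. So $D(\lambda)\ge0$ by (16).

This proves (15). Now put $z=w/P$ and
$$S=\beta g+\alpha t-\alpha w=\max\{0,\ \alpha t-(P-\beta)\ell\}.$$
Then (15) says that $t\le wt^\beta+S$. We show that on every part $u$,
$$\mathbb E_u\min\{X,t\}\le P\,\mathbb E_u\min\{N,z\}+S.\tag{17}$$

For type E, this is $S\ge0$.

For type O, Lemma 6 reduces (17) to $\bar q\le Pf_z(\bar q)+S$. The function
$$Pf_z(y)+S-y=\min\{Py,\,wy^\beta\}+S-y$$
is concave, and it is nonnegative at $y=0$ and at $y=t$. So it is nonnegative at $\bar q$.

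For type R, the right side of (17) is $\min\{Pq,w\}+S$. We have $w+S\ge wt^\beta+S\ge t$. Since $q\ge\ell$, we also have $Pq+S\ge Pq+\alpha t-(P-\beta)\ell\ge\alpha t+\beta q$. Hence (10) implies (17).

Averaging (17) and using (2) yields
$$\beta V=\mathbb E\min\{X,t\}-\alpha t\le P\big(\mathbb E\min\{N,z\}-\alpha z\big)+\beta g\le\beta P\cdot\mathrm{CVaR}(N)+\beta g,$$
which is (12).

Now let the oracle be static. The optimal plan and the re-planner are then fixed thresholds $T$ and $\tau$. Write $\sigma(q)=\Pr[x\ge q]$. By (2), a threshold $q$ has CVaR equal to $q(\sigma(q)-\alpha)^+/\beta$.

If $T\le\tau$ or $\sigma(\tau)=0$, there are no parts of type R. The argument above then works with $P=P_{\rm late}$, $w=w_1(t)$ and $S=0$, and does not use (14).

Otherwise, the decision to sell at $\tau$ gives $T(\sigma(T)/\sigma(\tau)-\alpha)\le\beta\tau$. Since $T>\tau$,
$$T(\sigma(T)-\alpha)\le\beta\tau\sigma(\tau)-\alpha T(1-\sigma(\tau))\le\tau(\sigma(\tau)-\alpha).$$
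So in this case the re-planner is itself optimal. ∎

**Proof of Theorem 5, lower bounds.** For $P_{\rm late}$ we use a static oracle. Let $\varrho=\lambda^{-1/n}$, and take the stages $\ell$ and $q_i=\lambda\varrho^i$ for $0\le i\le n$. The price reaches $\ell$ with probability $\alpha\lambda^{-\beta}\le1$, and in that case it surely reaches $\lambda$. From $q_i$, it reaches $q_{i+1}$ with a probability $\pi$ slightly above $\alpha+\beta/\varrho$.

At $q_i$, waiting for one step has CVaR $q_{i+1}(\pi-\alpha)/\beta>q_i$. The re-planner therefore waits for the price $1$, which it obtains with probability $\alpha\lambda^{-\beta}\pi^n$. Let $\pi\downarrow\alpha+\beta/\varrho$ and then $n\to\infty$. Since $(\alpha+\beta\lambda^{1/n})^n\to\lambda^\beta$, this probability tends to $\alpha$, and $\mathrm{CVaR}(N)\to0$. The threshold $\lambda$ has CVaR $\alpha(\lambda^\alpha-\lambda)/\beta$, which gives the ratio $P_{\rm late}$.

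For $P_{\rm early}$, take the two stages $\ell$ and $1$, and let the price surely reach $\ell$. There the oracle sends one of two messages. With probability $\alpha$, it reports that the price will surely reach $1$. With probability $\beta$, it reports that this happens with a probability $\pi$ slightly below $\alpha+\beta\ell$.

After the second message, waiting has CVaR $(\pi-\alpha)^+/\beta<\ell$, so the re-planner sells. Hence $\mathrm{CVaR}(N)=\ell$. The plan that always waits misses the sale with probability $\beta(1-\pi)$, so its CVaR is $\pi$. The ratio tends to
$$\frac{1+(r-1)(\alpha+\beta\ell)}{1+(r-1)\ell}=\frac{\alpha r+\beta M/r}{M/r}=P_{\rm early}.\qquad∎$$

## C Details from Section 5

**Proof of Theorem 7.** For every plan $X$ we have $N\le r\cdot\mathrm{OPT}\le rX$, so $\mathrm{CVaR}(N)\le rV$. Lemma 1 and (1) with $t=0$ give $\mathrm{CVaR}(N)\le\mathbb EN/\beta\le V/\beta$.

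For the lower bound, take a large integer $m$ and then a small $\eta>0$. Put
$$\delta=r^{1-m}+m\eta/\beta,\qquad K=\min\{r,\ (1-m\eta)/\beta\}.$$
We can make $\delta$ arbitrarily small. In particular, we may assume that $m\eta<\min\{\alpha,\beta\}$, that $1+2\delta\le r(1-\delta)$, and that $K-\delta\ge1$.

*The input.* Define
$$\theta_0=0,\qquad\theta_j=\beta-(m-j)\eta\quad(1\le j\le m),\qquad\theta_{m+1}=1-(m-1)\eta.$$
These numbers increase with the index. A walk on $\{0,\dots,m+1\}$ starts at $m$ and moves to a neighboring state at each step, with the probabilities that make $\theta$ a martingale. It ends when it reaches $0$ or $m+1$, or after $n$ steps.

After the walk ends and the algorithm has acted, a *level* $k\in\{0,\dots,m\}$ is revealed. It equals $m$ with probability $\theta_j$, where $j$ is the final state. It equals each of $1,\dots,m-1$ with probability $\eta$, and it is $0$ otherwise. If the final state is $m+1$, an extra coin *marks* some outcomes of level $m$, so that a mark has conditional probability $\beta$. Let $O=r^{k-m}$.

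By the martingale property, whenever the walk is in state $j$, the conditional probability of $k=m$ is $\theta_j$. For $1\le j\le m$, the conditional probability of $k\ge j$ is therefore exactly $\beta$.

*The actions.* After each step the algorithm may stop, and it must do so when the walk ends. Let $t_j=r^{j-m}$. Stopping after step $i$, a move from $j$ to $j'$, costs
$$Y=\mathrm{median}(O,\,t_j,\,rO)+c\,\mathbf 1_B.$$
Here $B=\{k=m\}$ if $j'\le m$, and $B$ is the event of a mark if $j'=m+1$. The constant $c\in[0,r-1]$ depends on $(i,j,j')$ and is fixed below. In state $m+1$ there is also a second, *flat* way to stop. It costs $K-\delta$ if $k=m$, and $O$ otherwise.

On $B$, the median and $O$ both equal $1$. Thus all costs lie in $[O,rO]$, and every algorithm is $r$-robust.

*A common optimal $t$.* We have
$$\{Y>t_j\}\subseteq\{k\ge j+1\}\cup B,\qquad\{Y\ge t_j\}\supseteq\{k\ge j-1\}.$$
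Condition on the move to $j'$, and consider the two sets on the right.

- If $1\le j'\le m$, the event $\{k\ge j'\}$ has probability $\beta$ and lies between them.
- If $j'=0$, the first has probability at most $m\eta$, and the second has probability $1$.
- If $j'=m+1$, the first has probability $\beta$, and the second at least $\beta$.

So, for both successors of $j$ and for every $c$, the number $t_j$ is optimal for $Y$ in (1).

*The constants.* Let $U_i(j)=\theta_j/\beta+\delta(2-i/n)$. The conditional CVaR of $Y$ is continuous in $c$, and is at most $1$ at $c=0$.

- For $1\le j'\le m$, its value at $c=r-1$ is at least $r\theta_{j'}/\beta\ge r(1-\delta)$. Since $U_i(j')\in[1,1+2\delta]$, we can choose $c$ so that the CVaR equals $U_i(j')$.
- For $j'=m+1$, choose $c=K-1$. The CVaR is $K\le U_i(m+1)$.
- For $j'=0$, choose $c=0$. The CVaR is at most $t_1+m\eta/\beta=\delta\le U_i(0)$.

*The ratio.* Suppose that the walk is in state $j$ after step $i$ and has not ended. Consider the plan that stops after the next step and pays $Y$. Evaluating (1) at $t_j$ shows that its CVaR is at most the average of its CVaRs at the two successors. By the martingale property, this average is at most $U_{i+1}(j)$. Taking $i=0$ gives $V\le1+2\delta$.

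For $i\ge1$, stopping at once has CVaR $U_i(j)>U_{i+1}(j)$. The re-planner therefore never stops before the walk ends. In state $m+1$ it takes the flat option, whose CVaR is $K-\delta<K$.

As $n\to\infty$, the walk reaches $0$ or $m+1$ with probability tending to $1$. Hence the probability that it ends in state $m+1$ with $k=m$ tends to $\theta_m=\beta$. It follows that $\liminf_n\mathrm{CVaR}(N)\ge K-\delta$, so the supremum of the price is at least $(K-\delta)/(1+2\delta)$. Letting $\delta\to0$ gives $\min\{r,1/\beta\}$. ∎
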